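# OPTIMAL REWEIGHTING FOR PARETO CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score fitted to pairwise comparisons can rank $b$ above $a$ even though every comparison prefers $a$. Anonymous (2026) showed that enough extra weight on the unanimous comparisons repairs this failure of Pareto optimality (PO). We determine exactly how much is needed. Consider unrestricted scores, acyclic unanimous preferences, and any differentiable, strictly convex, lower-bounded loss with negative slope at zero. If the compared pairs start with equal weights, the optimal worst-case ratio between reweighting factors is $\max\{1,k-1\}$, where $k$ is the size of the largest bond (minimal edge cut) of the comparison graph. The answer is the same for every such loss. We give the exact value for unequal weights too, and show that weights fixed before seeing the labels suffice precisely on cactus graphs. We then turn to labels generated by a population of rankings, and to the decreasing losses in this class. If both outcomes of a pair share one factor, three voters on $n$ alternatives can force a ratio of order $n^2$. Finally, one label-independent weighting gives PO for all populations and all these losses if and only if every block of the graph is a clique, a cycle, or a book.

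## 1 INTRODUCTION

Reward modeling, ranking, and preference optimization all fit a score $h$ by minimizing a loss $\phi$ on the margins $h(a)-h(b)$ of observed comparisons. A minimal requirement is Pareto optimality (PO): if every comparison of $a$ and $b$ prefers $a$, then $h(a)>h(b)$. Convex losses can fail this requirement, both with parametric scores (Ge et al., 2024; Hollender & Kraiczy, 2026) and with unrestricted ones (Anonymous, 2026).

Anonymous (2026) call the loss and the data *Pareto calibrated* when near-optimal scores satisfy PO, and offer two ways to reach this state. One truncates the loss on contested pairs. The other increases the weight of unanimous pairs beyond a threshold that depends on the loss and the data. Neither comes with a lower bound. This leaves open whether a better loss or a better choice of weights could make the intervention small, and whether it needs to consult the labels at all. The size matters because a large factor lets a few comparisons dominate the objective.

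We first answer these questions for unrestricted scores and differentiable, strictly convex, lower-bounded losses with $\phi'(0)<0$. Over all data with acyclic unanimous preferences, the optimal range of the reweighting factors is an explicit function of the bonds of the weighted comparison graph. The upper bound changes only unanimous pairs. The matching lower bound allows every factor, and the loss itself, to be chosen after seeing the data. For example, a round robin on $n\ge3$ alternatives needs exactly $\lfloor n^2/4\rfloor-1$. We also show that the truncation caps of Anonymous (2026) are optimal up to a logarithmic factor for the logistic loss on balanced complete bipartite graphs.

The worst-case labels need not come from transitive voters, so we then study populations of rankings with decreasing losses. When both outcomes of a pair share one factor, three voters already force a range of order $n^2$ on some graphs. Transitivity does remove the need for reweighting on an equally weighted round robin. We classify all graphs on which one fixed weighting achieves this for every population and every decreasing loss in our class. Their blocks are exactly cliques, cycles, and books.

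## 2 PRELIMINARY

Let $G=(\mathcal X,E)$ be a finite connected simple graph whose edges are the compared pairs. A *design* $(G,w)$ gives each edge a weight $w_{xy}=w_{yx}>0$. *Labels* are numbers $p_{xy}\in[0,1]$ with $p_{xy}+p_{yx}=1$ on every edge. Together they give the comparison measure $\rho_{xy}=w_{xy}p_{xy}$. Weighting pairs without consulting the labels amounts to choosing $w$.

A score is any function $h:\mathcal X\to\mathbb R$. Its margins and risk are
$$m_{xy}(h)=h(x)-h(y),\qquad L(h)=\sum_{(x,y)}\rho_{xy}\,\phi(m_{xy}(h)).$$
An oriented pair $x\to y$ is *unanimous* if $p_{xy}=1$. The measure $\rho$ is *Pareto realizable* if its unanimous pairs contain no directed cycle. A score is PO if all its unanimous margins are positive.

**Definition 2.1 (Pareto calibration; Anonymous, 2026).** $(\rho,\phi)$ is *Pareto calibrated* if $\inf_{h:\,m_e(h)\le0}L(h)>\inf_hL(h)$ for every unanimous pair $e$. Equivalently, every minimizing sequence is eventually PO.

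This is the form used in their Appendix F, with the class of all scores.

**Definition 2.2 (Admissible loss).** A loss is *admissible* if it is differentiable, strictly convex, bounded below, and has $\phi'(0)<0$.

The logistic and exponential losses are admissible and decreasing. The squared loss $(1-m)^2$ is admissible but not decreasing. The hinge loss is not admissible.

**Definition 2.3 (Reweighting).** A *reweighting of range at most $\Lambda$* replaces $\rho$ by $(\lambda\rho)_{xy}=\lambda_{xy}\rho_{xy}$, where $\lambda_{xy}\in[1,\Lambda]$. It is *symmetric* if $\lambda_{xy}=\lambda_{yx}$. It is a *boost* if it changes only unanimous pairs.

The lower limit $1$ is a normalization, since scaling $L$ has no effect. Every boost can be written as a symmetric reweighting.

## 3 HOW MUCH REWEIGHTING DOES PARETO CALIBRATION NEED?

A contested comparison that the score gets wrong pushes against the unanimous pairs that force the mistake. We need to know how many such comparisons can push against a single unanimous pair.

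**Definition 3.1 (Bonds).** A *bond* is the set of edges between the two sides of a partition of $\mathcal X$ into nonempty connected sets. Write $\operatorname{bond}(G)$ for the largest size of a bond, and set
$$\beta(G,w)=\max\Big\{1,\ \max_{\text{bonds }B}\ \max_{e\in B}\ \frac{w(B\setminus\{e\})}{w_e}\Big\},$$
where $w(\cdot)$ denotes total weight.

**Theorem 3.1 (Optimal reweighting).** *Fix a design and let $\beta=\beta(G,w)$.*

*(i) For every admissible $\phi$ and every Pareto realizable $\rho$ on the design, some boost $\lambda$ of range at most $\beta$ makes $(\lambda\rho,\phi)$ Pareto calibrated.*

*(ii) For every $1\le\Lambda<\beta$, there is a Pareto realizable $\rho$ on the design such that $(\lambda\rho,\phi)$ is not Pareto calibrated for any admissible $\phi$ and any reweighting $\lambda$ of range at most $\Lambda$.*

Proofs are in the appendix. The following data give the lower bound.

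**Example 3.1 (Bond data).** Let $B$ be a bond with at least two edges, sides $S$ and $T$, and an edge $ab$ with $a\in T$, $b\in S$. List $T$ so that it ends with $a$ and each of its other vertices has a later neighbor in $T$. Follow it with $S$, listed so that it starts with $b$ and each of its other vertices has an earlier neighbor in $S$.

Make $ab$ and all edges inside $S$ or $T$ unanimous in list order. On every other edge $yz\in B$, with $y\in S$ and $z\in T$, set $p_{yz}=1-q$ for some $q\in(0,1/2]$. The resulting measure $\rho^q$ is Pareto realizable. Each such $z$ has a unanimous path through $a\to b$ to $y$. Hence a PO score ranks $z$ above $y$ on all these edges at once, and $ab$ alone must balance them.

The upper bound is less immediate, because a badly misranked comparison can exert an arbitrarily large force. We minimize the risk subject to a small positive margin on unanimous pairs and use the Lagrange multipliers as extra weights. The pairs whose force reaches their own weight form an acyclic graph. A bond that avoids them in the relevant direction then bounds each multiplier, however steep the loss is.

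A *cactus* is a connected graph in which every edge lies on at most one cycle.

**Corollary 3.1.** *The minimum of $\beta(G,w)$ over $w$ is $\max\{1,\operatorname{bond}(G)-1\}$, and equal weights attain it. An admissible loss is Pareto calibrated on all Pareto realizable data, without reweighting, if and only if $G$ is a cactus and $w$ is constant on each cycle.*

The value is $\lfloor n^2/4\rfloor-1$ on $K_n$ for $n\ge3$. Sparse graphs can also be costly. A ladder on $n\ge4$ vertices has maximum degree at most three and needs $n/2-1$.

### 3.1 LOSS TRUNCATION

Let $\tau:[0,\infty)\to[0,1)$ be a continuously differentiable concave saturator with $\tau(0)=0$, $\tau'(0)=1$, and $\tau'>0$. For a decreasing loss with infimum zero, Anonymous (2026) define the truncation $\phi_C=C\tau(\phi/C)$. This loss is not convex, so Theorem 3.1 does not apply. Nevertheless, one common cap cannot remove the cactus restriction.

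**Proposition 3.1.** *Let $\phi$ be nonincreasing, bounded below, and differentiable at zero with $\phi'(0)<0$. It need not be convex. If $G$ is not a cactus, then for every $w$ some Pareto realizable $\rho$ on $(G,w)$ is not Pareto calibrated with $\phi$.*

Caps that depend on the labels do restore PO, but they must be small.

**Proposition 3.2.** *Let $\phi(m)=\log(1+e^{-m})$ and $t\ge2$. On $K_{t+1,t+1}$ with unit weights, there are Pareto realizable data and a set $N$ of $t^2$ oriented pairs with the following property. If the risk $\sum_e\rho_e\phi_{C_e}(m_e(h))$ is Pareto calibrated, then*
$$\frac1{t^2}\sum_{e\in N}\min\{C_e,\log2\}\le\frac{8\log t+4}{\tau(1)(t^2-1)}.$$

Theorem 5.1 of Anonymous (2026) certifies caps of order $t^{-2}$ on these data. It can therefore be improved by at most a factor $O(\log t)$.

## 4 POPULATIONS OF RANKINGS

A *population* is a probability distribution over strict rankings of $\mathcal X$. It gives labels $p_{xy}=\Pr(x\succ y)$, which are always Pareto realizable. Transitivity excludes many label patterns, but the cost of reweighting can remain large.

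**Theorem 4.1.** *In each case below and for every $w$, there is a population such that no symmetric reweighting of range at most $\Lambda$ is Pareto calibrated with any decreasing admissible loss.*

*(i) $G$ contains an induced copy of the graph obtained from a connected graph $H$ by replacing every edge with a path of $\ell\ge3$ edges, and $\Lambda=(1-2/\ell)(\operatorname{bond}(H)-1)\ge1$. The population has $\ell$ equally weighted voters.*

*(ii) $G$ has six independent classes of size $t\ge3$, arranged in a cycle with consecutive classes completely joined, and $\Lambda=t^2/9$. The population has three equally weighted voters.*

With $n=6t$, part (ii) gives $n^2/324$, while Corollary 3.1 gives at most $n^2/4$ on every equally weighted graph. Thus the worst-case range of symmetric reweighting is $\Theta(n^2)$ even for three voters.

Taking $H=K_{2,3}$ and $\ell=5$ in part (i) gives $\Lambda=6/5$. Almost all graphs contain any fixed graph as an induced subgraph. So on almost all graphs, no label-independent weighting gives PO for all populations with even one decreasing admissible loss.

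### 4.1 WHEN CAN THE WEIGHTS IGNORE THE LABELS?

**Definition 4.1 (Safe design).** A design is *safe* if $(\rho,\phi)$ is Pareto calibrated for every population and every decreasing admissible $\phi$.

On a safe design, classification calibration of such a loss transfers to PO with no further condition. Recall that a *block* is a maximal 2-connected subgraph or a bridge. We count a bridge as a clique. A *book* with $k\ge2$ pages consists of an edge $uv$, its spine, and $k$ further vertices adjacent to exactly $u$ and $v$.

**Theorem 4.2 (Safe graphs).** *$G$ has safe weights if and only if every block is a clique, a cycle, or a book. One may use weight $k$ on the spine of each $k$-page book and weight $1$ on every other edge.*

The clique case is known in substance: it follows the monotonicity argument in Theorem 2.2 of Anonymous (2026). Cycles of length at least four and page edges need not satisfy their monotonicity condition, and we use a different argument for them.

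For the converse, we turn a circulation on the graph into a loss and a Gaussian random-utility population. The same construction shows that, without triangles, populations attain the exact bound of Theorem 3.1 for boosts in the worst case over losses.

**Corollary 4.1.** *Let $G$ be triangle-free and $1\le\Lambda<\beta(G,w)$. There are a population and a decreasing admissible loss for which no boost of range at most $\Lambda$ is Pareto calibrated.*

## 5 RELATED WORK

**Axioms for loss-based aggregation.** The closest work is Anonymous (2026). Their Theorem I.1 gives a loss-dependent sufficient weight for strictly decreasing convex losses. Theorem 3.1 gives the optimal worst-case value for admissible losses, including the squared loss. Noothigattu et al. (2020) study axioms for random-utility estimators, and Siththaranjan et al. (2024) relate Bradley–Terry fitting to the Borda rule. Ge et al. (2024) and Hollender & Kraiczy (2026) prove failures of PO for parametric rewards. The latter also recover PO from uniform comparison directions and propose dataset design as a remedy. Other remedies use majority indicators as weights (Xiao et al., 2025) or add slack to a linear reward (Nasipuri et al., 2026). To our knowledge, none of these works determines the necessary reweighting range or classifies safe graphs.

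**Incomplete comparisons and network flows.** Csató & Rónyai (2016) show that least-squares ratings can contradict acyclic preferences on incomplete graphs. Faramondi et al. (2019) impose ordinal constraints on such ratings. Our reduction to strongly connected components follows Ford (1957). Reading first-order conditions as a circulation, and obtaining a cut from a reachable set, are classical ideas (Minty, 1960; Rockafellar, 1984). So is the use of Lagrange multipliers as weights. Computing a largest bond is NP-hard (Duarte et al., 2021), but our weights are obtained without computing one.

## 6 CONCLUSION

For unrestricted scores and admissible losses, the bonds of the design determine the worst-case reweighting needed for Pareto calibration. For populations, cliques, cycles, and books are the only blocks that can be weighted in advance for all decreasing admissible losses at once.

We do not classify the graphs that work for the logistic loss alone, which may form a larger class. We also leave open the exact range for nonconvex losses and the logarithmic gap for truncation.

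## A RISK MINIMIZERS AS CIRCULATIONS

Let $\phi$ be admissible, scaled so that $\phi'(0)=-1$. Then $f:=-\phi'$ is continuous and strictly decreasing, with $f(0)=1$. We have $\phi(m)\to\infty$ as $m\to-\infty$. Either $\phi$ is decreasing and $f>0$, or $\phi(m)\to\infty$ as $m\to+\infty$ as well. Set
$$g(p,m)=pf(m)-(1-p)f(-m).$$
This is strictly decreasing in $m$, and $g(p,0)=2p-1$. For decreasing losses it is also increasing in $p$.

The support digraph has an arc $x\to y$ whenever $\rho_{xy}>0$. If $\phi$ is decreasing, call an edge *active* when its ends lie in the same strongly connected component of this digraph. Otherwise call every edge active. Reweighting does not change which edges are active.

Let $L^A$ be the part of the risk on active edges. Define the flow of $h$ by
$$F_{xy}(h)=\rho_{xy}f(m_{xy})-\rho_{yx}f(m_{yx})=w_{xy}\,g(p_{xy},m_{xy})$$
on active edges, and by zero elsewhere. An antisymmetric edge function $F$ is a *circulation* if $\sum_yF_{xy}=0$ for all $x$. Its net flow out of any vertex set is then zero.

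**Lemma A.1.** *Active margins are bounded on sublevel sets of $L^A$, and $L^A$ has a minimizer whose active margins are unique. A score minimizes $L^A$ if and only if its flow is a circulation. The pair $(\rho,\phi)$ is Pareto calibrated if and only if this minimizer has positive margin on every active unanimous pair.*

*Proof.* On a sublevel set, each term is bounded above, since $\phi$ is bounded below. So margins of active support arcs are bounded below. For decreasing $\phi$, summing around a directed cycle bounds them above. Otherwise growth at $+\infty$ does. This gives existence, also under feasible closed constraints on active margins. Strict convexity gives uniqueness. The second claim follows from $\partial L^A/\partial h(x)=-\sum_yF_{xy}(h)$.

Inactive edges are unanimous and join different strongly connected components. Shifting the components apart in topological order sends their losses to $\inf\phi$ without changing active margins. Thus the infima of $L$ and $L^A$ differ by the same constant, with or without a constraint $m_e\le0$ on an active pair $e$. That constraint raises the minimum exactly when the optimal margin is positive. On an inactive unanimous pair, it raises the infimum by at least $\rho_e(\phi(0)-\inf\phi)>0$. ∎

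**Lemma A.2.** *Let $\rho$ be Pareto realizable and $h$ a score. Let $\mu\ge0$ be supported on active unanimous pairs of margin zero, and put $\tilde F_{xy}=F_{xy}(h)+\mu_{xy}-\mu_{yx}$. Call $x\to y$ saturated if $\tilde F_{xy}\ge w_{xy}$. Then the saturated pairs contain no directed cycle.*

*Proof.* Inactive pairs are not saturated. On an active pair with $m_{xy}>0$, we have $\tilde F_{xy}=w_{xy}g(p_{xy},m_{xy})<w_{xy}$. If $m_{xy}=0$ and $p_{xy}<1$, then $\tilde F_{xy}\le w_{xy}(2p_{xy}-1)<w_{xy}$.

So a saturated pair has nonpositive margin, and zero margin only if it is unanimous. Margins around a cycle sum to zero. A saturated cycle would therefore be unanimous, contradicting realizability. ∎

## B PROOFS FOR OPTIMAL REWEIGHTING AND TRUNCATION

**Proof of Theorem 3.1(i).** Let $U$ be the set of active unanimous pairs. By realizability, some score $r$ has $m_e(r)\ge1$ on $U$. For small $\delta>0$, let $h^\delta$ minimize $L^A$ subject to $m_e\ge\delta$ for all $e\in U$. The constraints are affine and $\delta r$ is feasible. Hence there are multipliers $\mu^\delta\ge0$, supported on tight constraints, such that
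$$\tilde F^\delta_{xy}=F_{xy}(h^\delta)+\mu^\delta_{xy}-\mu^\delta_{yx}$$
is a circulation. Define
$$\lambda^\delta_e=1+\frac{\mu^\delta_e}{w_ef(\delta)}\quad(e\in U),$$
with factor $1$ elsewhere. Here $f(\delta)>0$ because $\delta$ is small. The flow of $h^\delta$ under $\lambda^\delta\rho$ is exactly $\tilde F^\delta$. By Lemma A.1, $(\lambda^\delta\rho,\phi)$ is Pareto calibrated. It remains to show that $\lambda^\delta\le\beta$ for all sufficiently small $\delta$.

Suppose instead that some $(a,b)\in U$ has $\lambda^\delta_{ab}>\beta$ along a sequence $\delta\to0$. Its constraint is then tight. Since $L^A(h^\delta)\le L^A(\delta r)$, the active margins are bounded. After shifting each active component, the scores are bounded too. A circulation is orthogonal to the margins of any score, so
$$\sum_{e\in U}\mu^\delta_e\,m_e(r)=-\sum_{\{x,y\}\in E}F_{xy}(h^\delta)\,m_{xy}(r).$$
This bounds the multipliers. Pass to a convergent subsequence. Its limit $(h,\mu)$ satisfies the hypotheses of Lemma A.2, the limit $\tilde F$ is a circulation, and
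$$\tilde F_{ab}=\lim\lambda^\delta_{ab}\,w_{ab}f(\delta)\ge\beta w_{ab}.$$
In particular, $a\to b$ is saturated.

Let $R$ consist of $b$ and all vertices reachable from it along saturated pairs. By Lemma A.2, $a\notin R$. Let $T$ be the component of $G-R$ containing $a$. The set $R$ is connected and every other component of $G-R$ attaches to it. So the edges leaving $T$ form a bond $B$, and they all end in $R$.

No pair from $R$ to $T$ is saturated. Conservation across $B$ gives
$$\tilde F_{ab}=\sum_{\substack{yz\in B\setminus\{ab\}\\ y\in R,\ z\in T}}\tilde F_{yz}<w(B\setminus\{ab\})\le\beta w_{ab}.$$
The inequality is strict because $\tilde F_{ab}>0$ makes the sum nonempty. This is a contradiction. ∎

**Proof of Theorem 3.1(ii).** Since $\beta>1$, some bond $B$ and edge $ab\in B$ have $w(B\setminus\{ab\})=\beta w_{ab}$. Take the data $\rho^q$ of Example 3.1, with $q$ so small that $(1-q-\Lambda q)\beta\ge\Lambda$.

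Suppose $(\lambda\rho^q,\phi)$ is Pareto calibrated, and let $h$ minimize its active risk. For each $yz\in B\setminus\{ab\}$, the unanimous path from $z$ to $y$ and the arc $y\to z$ form a directed cycle. All its edges are active. By Lemma A.1, $m_{ab}>0$ and $d:=h(z)-h(y)>0$. Since $f(d)<1<f(-d)$,
$$F_{yz}=w_{yz}\big[\lambda_{yz}(1-q)f(-d)-\lambda_{zy}\,q\,f(d)\big]\ge w_{yz}(1-q-\Lambda q).$$
Conservation gives $F_{ab}\ge(1-q-\Lambda q)\beta w_{ab}\ge\Lambda w_{ab}$. But $F_{ab}=\lambda_{ab}w_{ab}f(m_{ab})<\Lambda w_{ab}$. ∎

**Proof of Corollary 3.1.** The lightest edge of a largest bond gives $\beta(G,w)\ge\operatorname{bond}(G)-1$. Equal weights give $\beta=\max\{1,\operatorname{bond}(G)-1\}$.

By Theorem 3.1, reweighting is never needed exactly when $\beta=1$. This means that all bonds have at most two edges, and that each two-edge bond has equal weights.

A bond with at least three edges, together with spanning trees of its sides, gives two cycles sharing an edge. Conversely, a graph that is not a cactus contains three internally disjoint paths with common ends. Cutting one edge from each leaves two connected sets. Growing these sets to cover $\mathcal X$ gives a bond with at least three edges. Finally, the two-edge bonds of a cactus are exactly the pairs of edges on a common cycle. ∎

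**Proof of Proposition 3.1.** Normalize $\inf\phi=0$ and $\phi'(0)=-1$. Choose a bond $B$ with at least three edges, let $ab$ be its lightest edge, and use $\rho^q$. The value $L(0)=w(E)\phi(0)$ does not depend on $q$.

We show that, for small $q$, every PO score $h$ with $L(h)\le L(0)+1$ can be replaced by a score with $m_{ab}<0$ and no greater risk. Applied to a minimizing sequence, this rules out Pareto calibration.

Write $m=m_{ab}(h)>0$. Let the other bond edges be $y_jz_j$, with weights $w_j$ and gaps $d_j=h(z_j)-h(y_j)$. Order them so that $d_1\ge d_2\ge\cdots\ge m$. Add $m+d_1$ to all scores in $S$. The margin of $a\to b$ becomes $-d_1$. That of $y_j\to z_j$ rises from $-d_j$ to $m+d_1-d_j\in[m,d_1]$. Set
$$D=\phi(-d_1)-\phi(d_1),\qquad \Gamma=\phi(-d_2)-\phi(m+d_1-d_2).$$
The risk changes as follows.

- The terms for $a\to b$ and $y_1\to z_1$ together change by $(w_{ab}-(1-q)w_1)(\phi(-d_1)-\phi(m))\le qw_{ab}D$.
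- The term for $y_2\to z_2$ falls by at least $w_2\Gamma/2$, and no other term $y_j\to z_j$ rises.
- Each reverse term $z_j\to y_j$ rises by at most $qw_jD$.

The total change is at most $q\,w(B)D-w_2\Gamma/2$.

Choose $\eta>0$ with $|u|/2\le|\phi(u)-\phi(0)|\le2|u|$ for $|u|\le\eta$. The interval defining $\Gamma$ contains zero and has length at least $d_1$, so $\Gamma\ge\min\{d_1,\eta\}/4$. If $d_1\le\eta$, then $D\le4d_1$. Otherwise $D\le\phi(-d_1)\le2(L(0)+1)/w_{ab}$. Thus $D/\Gamma$ is bounded independently of $h$ and $q$, and the change is negative for small $q$. ∎

**Proof of Proposition 3.2.** Let the two sides of the bipartite graph be $\{a\}\cup Y$ and $\{b\}\cup Z$. Use Example 3.1 with $S=\{b\}\cup Y$, $T=\{a\}\cup Z$, and $q=t^{-2}$. Put $N=Y\times Z$. A PO score has negative margin on all of $N$, so its truncated risk is at least $(1-q)\sum_{e\in N}\phi_{C_e}(0)$.

Now put $\gamma=2\log t$, and give $b,Y,Z,a$ the scores $3\gamma,2\gamma,\gamma,0$. Since $\phi_C\le\phi$, this score has truncated risk at most
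$$\phi(-3\gamma)+(t^2+2t)\phi(\gamma)+\phi(-\gamma)\le(3\gamma+1)+2+(\gamma+1)=8\log t+4.$$
Pareto calibration provides PO scores with risk arbitrarily close to the infimum. Hence $(1-q)\sum_{e\in N}\phi_{C_e}(0)\le8\log t+4$. Monotonicity and concavity of $\tau$ give $\phi_C(0)\ge\tau(1)\min\{C,\log2\}$, and the claim follows. ∎

## C PROOF OF THE POPULATION LOWER BOUNDS

**Proof of Theorem 4.1.** We may discard vertices by placing them at the bottom of every ranking in a fixed order. Their edges are then inactive. In both parts, suppose a symmetric reweighting of range at most $\Lambda$ is Pareto calibrated, and let $h$ minimize its active risk.

*(i)* Keep only the subdivided copy of $H$. A largest bond of $H$ corresponds to $\operatorname{bond}(H)$ paths joining two connected sets. Let $ab$ be the lightest edge on these paths. Absorb the rest of its path into the two sets, obtaining connected sets $T\ni a$ and $S\ni b$. List them as in Example 3.1.

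Write each remaining path as $v_0,\dots,v_\ell$, with $v_0\in S$ and $v_\ell\in T$. Voter $i\in\{1,\dots,\ell\}$ ranks
$$v_i\succ\cdots\succ v_{\ell-1}\succ T\succ S\succ v_1\succ\cdots\succ v_{i-1}$$
on each path, interleaving different paths arbitrarily. Voter $i$ reverses only the $i$th edge, so every forward label is $1-1/\ell$.

The unanimous path from $v_\ell$ to $v_0$ is active. Hence $h(v_\ell)>h(v_0)$, and some forward edge of each remaining path has negative margin. Its flow exceeds $(1-2/\ell)w_{ab}$. These edges and $ab$ form a cut of the retained graph. Conservation gives $F_{ab}>\Lambda w_{ab}$, whereas $m_{ab}>0$ gives $F_{ab}<\Lambda w_{ab}$.

*(ii)* Name the classes $V_0,\dots,V_5$ so that a lightest edge $ab$ has $a\in V_5$ and $b\in V_0$. Discard the other vertices of these two classes. Use the three rankings
$$\begin{aligned}
&V_2\succ V_3\succ V_4\succ a\succ b\succ V_1,\\
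&V_3\succ V_4\succ a\succ b\succ V_1\succ V_2,\\
&V_4\succ a\succ b\succ V_1\succ V_2\succ V_3,
\end{aligned}$$
with fixed orders inside classes. All retained edges are active. The pairs along $V_4\to a\to b\to V_1$ are unanimous. Those from $V_i$ to $V_{i+1}$, for $i=1,2,3$, have label $2/3$.

Normalize $h(b)=0$. Then $h<0$ on $V_1$ and $h>0$ on $V_4$. Let $s>0$ solve $g(2/3,s)=0$; it exists because $f(m)\to0$ as $m\to\infty$. Put $\pi(v)=h(v)+(i-1)s$ for $v\in V_i$, $1\le i\le4$. Then $\pi<0$ on $V_1$ and $\pi>3s$ on $V_4$.

A contested forward edge $v\to v'$ has margin $s-(\pi(v')-\pi(v))$. So its flow runs toward the larger value of $\pi$. If $\pi(v')-\pi(v)\ge s$, that flow is at least $w_{ab}/3$.

For $\theta\in[0,3s]$, let $S_\theta=\{b\}\cup\{v:\pi(v)\le\theta\}$. Apart from $ab$, every retained edge crossing this set is contested and carries flow outward. These flows sum to $F_{ab}$.

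Number each class from $1$ to $t$. The sequences $(i,j,i,j)$ give $t^2$ edge-disjoint paths through $V_1,V_2,V_3,V_4$. Clip $\pi$ to $[0,3s]$. On each path, some edge increases the clipped value by at least $s$. That edge carries at least $w_{ab}/3$, and it leaves $S_\theta$ for at least a third of all $\theta$. Averaging over $\theta$ gives $F_{ab}\ge t^2w_{ab}/9$, contradicting $F_{ab}<\Lambda w_{ab}$. ∎

## D PROOF OF THE CLASSIFICATION

### D.1 Cliques, cycles, and books are safe

Use the weights of Theorem 4.2. Suppose a minimizer of $L^A$ has $m_{ab}\le0$ on an active unanimous pair. Then $F_{ab}\ge w_{ab}$. Let $K$ be the block containing $ab$.

The restriction of $F$ to $K$ is a circulation. To see this at a vertex $x$ of $K$, apply conservation to the set of vertices reachable from $x$ without using edges of $K$.

For a common neighbor $c$ of $a$ and $b$, transitivity gives $p_{ac}\ge p_{bc}$. Also $m_{ac}\le m_{bc}$. Therefore
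$$F_{ac}/w_{ac}\ge F_{bc}/w_{bc}.\tag{1}$$
If $c$ lies outside the strongly connected component of $a$ and $b$, both sides are zero and (1) still holds.

*Clique edges and spines.* Here $a$ and $b$ have the same other neighbors in $K$, with equal weights. Subtracting their conservation equations and using (1) gives $0\ge2F_{ab}>0$.

*Cycles.* The flow is constant around $K$, so the whole cycle is saturated. This contradicts Lemma A.2 with $\mu=0$.

*Page edges.* Reversing all rankings and negating $h$ if necessary, assume that $a$ is a page and $b=u$ lies on the spine $uv$. Conservation at $a$ gives $F_{va}=F_{au}\ge1$. By (1), $F_{vu}\ge kF_{va}\ge k$. Thus at least $k+1$ units leave $u$ through the other $k-1$ pages. One of them, $y$, has $F_{uy}=F_{yv}\ge1$. The cycle $a\to u\to y\to v\to a$ is saturated, again contradicting Lemma A.2.

By Lemma A.1, the design is safe. ∎

### D.2 From circulations to counterexamples

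**Lemma D.1.** *Let $ab\in E$, and let $h$ be a score whose only tie is $h(a)=h(b)$. Suppose a circulation $F$ satisfies:*

*(C1) $F_{ab}\ge w_{ab}$;*

*(C2) $F_{xy}<w_{xy}$ on every edge with $h(x)>h(y)$;*

*(C3) $F_{ca}/w_{ca}=F_{cb}/w_{cb}$ for every common neighbor $c$ of $a$ and $b$.*

*Then there are a population and a decreasing admissible loss for which no boost of range at most $F_{ab}/w_{ab}$ is Pareto calibrated. In particular, the design is not safe.*

*Proof.* Perturb $h$, keeping its order and its tie, so that different pairs of score levels have different gaps. Let $0<d_1<\dots<d_N$ be the gaps on edges other than $ab$. Two edges share a gap only if they are $ca$ and $cb$ for some $c$. By (C2) and (C3), the ratio $z_i=F_{xy}/w_{xy}$ for $h(x)-h(y)=d_i$ is well defined and less than $1$.

A random voter ranks by $h(x)+\sigma\xi_x$. The $\xi_x$ are independent standard normals, except that $\xi_a=\xi_b$, and this tie is broken in favor of $a$. Thus $a\to b$ is the only unanimous pair. An edge of gap $d_i$ is reversed with probability $q_i=\Pr(N(0,2\sigma^2)>d_i)$. As $\sigma\to0$, we have $q_i\to0$ and $q_{i+1}/q_i\to0$.

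Choose $\varepsilon>0$ with $1-\varepsilon d_N>\max\{0,z_1,\dots,z_N\}$, and prescribe
$$f(0)=1,\qquad f(d_i)=1-\varepsilon d_i,\qquad f(-d_i)=\frac{(1-q_i)f(d_i)-z_i}{q_i}.$$
The last numerators have positive limits as $\sigma\to0$. So for small $\sigma$, we have $1<f(-d_1)<\dots<f(-d_N)$. Extend these values to a positive, continuous, strictly decreasing $f$ that is integrable at $+\infty$. Then $\phi(m)=\int_m^\infty f$ is decreasing and admissible, and $g(1-q_i,d_i)=z_i$.

Let $L_\lambda$ be the risk with $ab$ boosted by $\lambda$, and put $\lambda^*=F_{ab}/w_{ab}$. Since $F$ is a circulation, the gradient of $L_{\lambda^*}$ vanishes at $h$. So $h$ minimizes $L_{\lambda^*}$. For $\lambda\le\lambda^*$ and any $h'$ with $m_{ab}(h')>0$,
$$L_\lambda(h')=L_{\lambda^*}(h')-(\lambda^*-\lambda)w_{ab}\,\phi(m_{ab}(h'))\ge L_{\lambda^*}(h)-(\lambda^*-\lambda)w_{ab}\,\phi(0)=L_\lambda(h).$$
Hence the constraint $m_{ab}\le0$ does not raise the infimum. ∎

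Condition (C2) holds on any edge whose flow runs toward the higher score, and on any edge whose flow is smaller in magnitude than its weight. In the constructions below, unspecified flows are zero and unspecified scores are arbitrary and distinct.

**Proof of Corollary 4.1.** Take a bond $B$ and an edge $ab$ attaining $\beta$, with the lists of Example 3.1. Let $h$ increase along the concatenated list, apart from the tie at $ab$. For each $yz\in B\setminus\{ab\}$, send $\alpha w_{yz}$ around the cycle formed by $y\to z$ and a unanimous path of that example from $z$ to $y$. Here $\alpha=\Lambda/\beta<1$. Then $F_{ab}=\Lambda w_{ab}$ and (C2) holds. Condition (C3) is vacuous. Apply Lemma D.1. ∎

### D.3 No other block is safe

Let $(G,w)$ be safe, and let $K$ be a block with at least three vertices. A *hole* is an induced cycle of length at least four.

**Step 1: if $K$ contains a hole $C$, then $K=C$.**

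We first show that $w$ is constant on $C$. Suppose $w_{ab}<w_{yz}$ for two of its edges, named so that $C$ runs $a,b,\dots,y,z,\dots,a$. Send $w_{ab}$ around $C$. Let $h$ increase from $b$ to $y$ and from $z$ to $a$, with $h(a)=h(b)$. Only $y\to z$ runs toward a lower score, so (C2) holds. All common neighbors of $a$ and $b$ lie outside $C$, so (C3) holds. This contradicts safety by Lemma D.1.

Now suppose $K\ne C$. By 2-connectivity, some path $P$ has distinct ends $u,v$ on $C$ and a nonempty interior outside $C$. We can arrange that some edge $ab$ of $C$ lies in no triangle of $G$ with any other edge of $C\cup P$:

- If an edge of $C$ avoids both $u$ and $v$, take that edge.
- Otherwise $C$ is a 4-cycle $u,x,v,y$. Let $u'$ be the neighbor of $u$ on $P$. If $u'$ is not adjacent to $x$, take $ab=ux$.
- If $u'$ is adjacent to $x$, replace $P$ by the path $u,u',x$ and take $ab=vy$.

The ends of $P$ split $C$ into two arcs. Send $w_{ab}$ along the arc containing $ab$, in the direction $a\to b$. Let $h$ increase along this arc, apart from the tie at $ab$. Return a small $\varepsilon>0$ along $P$, and $w_{ab}-\varepsilon$ along the other arc. Every return edge carries less than its weight. So (C1)–(C3) hold, a contradiction.

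**Step 2: the tips of an induced diamond have degree two in $K$.**

An induced diamond consists of an edge $uv$ and two nonadjacent tips $x,y$, each adjacent to both $u$ and $v$. Assume $w_{xu}\le w_{xv}$. Take $(a,b)=(x,u)$, with $h(x)=h(u)<h(y)<h(v)$. For $\alpha\in(0,1)$, send
$$\alpha w_{xv}\ \text{ around }\ x\to u\to y\to v\to x,\qquad \alpha w_{uv}\ \text{ around }\ u\to y\to v\to u.$$
Conditions (C2) and (C3) hold, and $F_{xu}=\alpha w_{xv}$. If $w_{xu}<w_{xv}$, then (C1) holds for $\alpha$ near $1$. Safety therefore forces $w_{xu}=w_{xv}$.

Suppose $x$ has a third neighbor $z$ in $K$. Take a shortest path in $K-x$ from $\{u,v,y\}$ to $z$. Since $u$ and $v$ now play symmetric roles, we may assume that it starts at $v$ or $y$. Prefixing $u\to y\to v$ or $u\to y$, respectively, gives a path $Q$ from $u$ to $z$.

Add a flow of $\varepsilon$ around the cycle formed by $Q$ and $z\to x\to u$. If $z$ is adjacent to $u$, also add $\varepsilon w_{zu}/w_{zx}$ around the cycle formed by $Q$ and $z\to u$. This preserves (C3).

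For small $\varepsilon$, independent of $\alpha$, every newly used edge carries less than its weight. The extra flow on $u\to y\to v$ runs toward higher scores. So (C2) is preserved too. Finally, $F_{xu}=\alpha w_{xu}+\varepsilon\ge w_{xu}$ for $\alpha$ near $1$. This contradicts safety.

**Step 3: if $K$ has no hole and is not a clique, then it is a book.**

Choose an induced path $x,u,y$ in $K$, and a shortest path from $x$ to $y$ in $K-u$. Every vertex of the latter is adjacent to $u$, since otherwise there would be a hole. Its first three vertices and $u$ therefore form an induced diamond. Rename it so that its middle edge is $uv$ and its tips are $x,y$.

By Step 2, $x$ and $y$ have degree two in $K$. Any other common neighbor of $u$ and $v$ is nonadjacent to $x$. It is thus also the tip of an induced diamond, and has degree two.

Suppose $K$ has any further vertex. Its component in $K-\{u,v\}$ contains no common neighbor of $u$ and $v$. By 2-connectivity, that component has a neighbor of each. A shortest path from $u$ to $v$ through it has at least two interior vertices and forms a hole with $uv$, a contradiction. Hence $K$ is a book, which completes the proof of Theorem 4.2. ∎
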